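# Tight Mistake Bounds for Learning Polynomial Threshold Functions with Low-Degree Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning of polynomial threshold functions is the problem of predicting the sign of an unknown degree-$r$ polynomial on $\{0,1\}^d$ with few mistakes. The halving algorithm makes $O(d^{r+1})$ mistakes, whereas the best known algorithms that keep a low-degree polynomial as their hypothesis make $O(d^{2r}\log d)$. We show that this gap is unavoidable. First, we prove that the optimal mistake bound of proper learning is $\Theta(d^{2r}\log d)$ for every fixed $r$. For $r\ge2$, properness therefore costs a polynomial factor. Second, we prove that the bound is unchanged when the learner may use polynomials of *any* larger fixed degree, even with randomization and unlimited computation. Deterministic learners of degree $d^{o(1)}$ still make $d^{2r-o(1)}$ mistakes. Our main tool is a way of refuting any low-degree hypothesis with an example that reveals very little about the target.

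## 1 Introduction

A polynomial threshold function (PTF) of degree $r$ labels each point of $\{0,1\}^d$ by the sign of a real polynomial of degree at most $r$. In online learning of PTFs, the learner keeps a hypothesis, is shown a point on which it is wrong, and revises it. Performance is measured by the worst-case number of mistakes [14], or equivalently by the number of equivalence queries [2].

Existing methods fall into three groups. *Margin* methods, such as the kernel perceptron and Winnow, run over monomial features. Their guarantees depend on the weights of the target, which can be exponentially large [10, 17]. *Cutting-plane* methods, introduced for this purpose by Maass and Turán [15], learn a halfspace over $m$ Boolean features with $O(m^2\log m)$ mistakes. Over monomials, they give a proper learner with $O(d^{2r}\log d)$ mistakes. *Voting* methods, such as the halving algorithm [14], predict with the majority of all consistent targets. There are $2^{\Theta(d^{r+1})}$ targets [5], so halving makes $O(d^{r+1})$ mistakes, but its hypotheses need not be PTFs of low degree.

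For quadratic targets, the last two bounds are $d^4\log d$ and $d^3$, and the gap widens with $r$. Can a proper learner match halving? If not, can the learner close the gap by using a polynomial kernel of higher degree?

Earlier work does not decide either question. The $\Omega(d^2)$ lower bound for halfspaces in [15] holds for arbitrary hypotheses, and no argument of that kind can exceed the halving bound. Lower bounds for the kernel perceptron [11] concern one update rule. General results [4, 9] place the mistake bound between the maximum and, up to a logarithm, the product of the Littlestone dimension and the dual Helly number. For proper learning of PTFs, both quantities are $O(d^{r+1})$. Hanneke, Livni and Moran [9] ask how simple the hypotheses of an optimal learner can be, and show that sparse majority votes always suffice. Alon, Moran and Moran [1] encounter a similar gap for linear rankings. We know of no earlier lower bound above $d^{r+1}$ for all proper learners when $r\ge2$.

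We make three contributions. First, we construct a family of degree-$r$ targets for which every hypothesis of degree $s$ has a nearly uninformative counterexample. Second, we deduce that the optimal mistake bound is $\Theta(d^{2r}\log d)$ for all fixed $s\ge r$. Third, we show that the lower bound for deterministic learners degrades only polynomially with $s$. Consequently, for $r\ge2$, matching the halving bound requires degree $d^{\Omega(1)}$.

All proofs appear in the appendix.

## 2 Problem Definition

Write $[k]=\{1,\dots,k\}$. Let $\operatorname{sign}(t)=1$ for $t>0$ and $\operatorname{sign}(t)=-1$ otherwise. Let $\mathrm{PTF}_r$ be the class of functions $\operatorname{sign}(P)$ on $\{0,1\}^d$ with $\deg P\le r$.

Fix integers $1\le r\le s$. A teacher holds a target $f\in\mathrm{PTF}_r$. In each round, the learner proposes $h\in\mathrm{PTF}_s$. If $h=f$, the interaction ends. Otherwise the teacher returns a *counterexample* $x$ with $h(x)\ne f(x)$, and the learner is charged one mistake. The learner is *proper* when $s=r$.

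Let $\mathrm{MB}(d,r,s)$ be the least worst-case number of mistakes of a deterministic learner. Let $\mathrm{MB}^{\rm rand}(d,r,s)$ be the least worst-case expected number for a randomized learner. In the randomized case, the target is fixed in advance and the teacher sees each hypothesis before replying. Neither running time nor the size of the coefficients is restricted.

The following upper bound is the result of [15] applied to monomial features. We include its short proof for completeness.

**Proposition 1.** *Let $m=\sum_{j\le r}\binom dj$. Then*
$$\mathrm{MB}^{\rm rand}(d,r,s)\le \mathrm{MB}(d,r,s)\le \mathrm{MB}(d,r,r)=O(m^2\log m).$$

## 3 A Family of Hard Targets

The family has two positive integer parameters, $k$ and $B$. For fixed $r$ and $s$, we will take $k=\Theta(d^r)$ and $B=\Theta(\log d)$. Define
$$
\begin{gathered}
N=2^B,\qquad G=(27ks^2)^s,\qquad M=2^{2s+3}G^2,\\
L=sM+4,\qquad \Lambda=2LN,\qquad K=2s\Lambda .
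\end{gathered}\tag{1}
$$

There are $4k$ *registers*, named $a_1,\dots,a_k$, $b_1,\dots,b_k$ and $p_0,\dots,p_{2k-1}$. A target is specified by a permutation $\tau=(\tau_1,\dots,\tau_k)$ of $[k]$ and a vector $v\in\{0,\dots,N-1\}^k$. It gives the registers the weights
$$
\begin{aligned}
u(a_{\tau_\ell})&=K^{k-\ell}, & u(b_{\tau_\ell})&=v_\ell K^{k-\ell} &&(1\le \ell\le k),\\
u(p_0)&=0, & u(p_j)&=u(p_{j-1})+u(a_j) &&(1\le j\le k),\\
&& u(p_{k+j})&=u(p_{k+j-1})-u(a_{\tau_j}) &&(1\le j<k).
\end{aligned}\tag{2}
$$
Thus $\tau$ lists the indices in decreasing order of magnitude. The register $p_{k+\ell-1}$ holds the total weight of the $a$-registers that remain after the largest $\ell-1$ are removed:
$$
K^{k-\ell}\le u(p_{k+\ell-1})=\sum_{j\ge\ell}K^{k-j}<2K^{k-\ell}. \tag{3}
$$

A *letter* is a pair $[e,c]$, where $e$ is a register and $c$ is an integer with $|c|\le\Lambda$. Its *value* is $c\,u(e)$. Let $\Sigma$ be the set of letters. A *word* is a multiset of letters, and its value is the sum of their values.

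We identify a word with its vector of multiplicities in $\mathbb R^\Sigma$. Sums and differences of words are taken in this space. In particular, $[e,c]$ and $[e,-c]$ are different basis vectors when $c\ne0$.

### 3.1 Properties of the Family

We first show that a degree-$r$ polynomial can evaluate letters. Writing the coefficient $c$ in binary would lose logarithmic factors. We avoid this loss by sharing variables between registers, in the spirit of Lindström's coin-weighing construction [13].

**Lemma 2.** *Let $q$ be a prime power and $J$ a positive integer with $4k=q^{2r}$ and $\Lambda<q^J$. Put $d_0=(4J+r-1)q^2$. There is a map $\operatorname{code}:\Sigma\to\{0,1\}^{d_0}$ with the following property. For every weighting $u$ of the registers, some polynomial $F_u$ of degree at most $r$ satisfies*
$$F_u(0)=0,\qquad F_u(\operatorname{code}([e,c]))=c\,u(e)\quad\text{for all }[e,c]\in\Sigma.$$

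Put $T=4s+1$. Until Section 5.1, we assume the hypotheses of Lemma 2 and that $d\ge Td_0$. Split the first $Td_0$ variables into blocks $x^1,\dots,x^T$ of length $d_0$. Our targets are
$$
f_{\tau,v}(x)=\operatorname{sign}\Big(\sum_{t=1}^T F_u(x^t)\Big)\in\mathrm{PTF}_r .
$$

Let $w$ be a word with at most $T$ letters. To form an *arrangement* of $w$, pad it with blanks to length $T$, order the symbols, and write their codes into the blocks. Blank blocks and unused variables are set to zero. The target labels every arrangement of $w$ by the sign of the value of $w$.

The second property is a form of Minsky–Papert symmetrization [16].

**Lemma 3.** *Let $P$ be a polynomial of degree at most $s$ on $\{0,1\}^d$. There is a polynomial $\Phi$ of degree at most $s$ on $\mathbb R^\Sigma$ such that, for every word $w$ with at most $T$ letters, $\Phi(w)$ is the mean of $P$ over a uniformly ordered arrangement of $w$.*

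## 4 Counterexamples for Low-Degree Hypotheses

The teacher will disclose $\tau$ one entry at a time. A *state* consists of a level $\ell\in[k]$, the entries $\tau_1,\dots,\tau_{\ell-1}$, and a threshold $\theta_i\in\{\frac12,\frac32,\dots,N-\frac32\}$ for each $i$ in
$$S=[k]\setminus\{\tau_1,\dots,\tau_{\ell-1}\}.$$
A target is *compatible* with the state if its permutation begins with these entries.

Each state has two kinds of *elementary words*. In their definitions, $c$ ranges over the integers with $|c|\le L-3$. The *null words* are
$$
\begin{aligned}
&[p_0,c],\qquad [e,c]+[e,-c] &&(e\text{ any register}),\\
&[p_j,c]+[p_{j-1},-c]+[a_j,-c] &&(1\le j\le k),\\
&[p_{k+j},c]+[p_{k+j-1},-c]+[a_{\tau_j},c] &&(1\le j<\ell).
\end{aligned}
$$
By (2), they have value zero under every compatible target. The *probes* of an index $i\in S$ are
$$
[b_i,2L]+[a_i,-2L\theta_i]\qquad\text{and}\qquad [b_i,2L]+[a_i,-2L\theta_i]+[a_i,c].
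$$
A *base word* is a sum of at most $s$ elementary words. Repetitions and the empty sum are allowed.

The value of a base word is small compared with $K^{k-\ell}$ unless the word probes $\tau_\ell$. Nevertheless, base words control every low-degree polynomial. For a polynomial $\Phi$ on $\mathbb R^\Sigma$, let $H(\Phi)$ be the maximum of $|\Phi|$ over the base words.

**Lemma 4.** *Let $w$ be the sum of a base word and at most $s(s+1)$ letters of the form $[p_{k+\ell-1},c]$ with $|c|\le L-3$. Every polynomial $\Phi$ of degree at most $s$ satisfies $|\Phi(w)|\le G\,H(\Phi)$.*

This suggests how to refute a hypothesis. Take the base word on which a suitably averaged hypothesis is most confident, and add $\pm1$ times the register $p_{k+\ell-1}$. Unless $\tau_\ell$ is probed, this small addition determines the true label. We hide its sign from the hypothesis by splitting it into $s+1$ random shares.

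The link between secret sharing and low-degree polynomials is well known [6]. Sherstov [18] uses a related device to hide the value of a linear form, and Bouland et al. [7] prove related degree lower bounds for majorities with a gap.

**Theorem 5.** *For every state and every $h\in\mathrm{PTF}_s$, there are a point $x\in\{0,1\}^d$ and a set $A\subseteq S$ with $|A|\le s$ such that every compatible target satisfies*
$$
f_{\tau,v}(x)=
\begin{cases}
-h(x) & \text{if }\tau_\ell\notin A,\\
\operatorname{sign}(v_\ell-\theta_{\tau_\ell}) & \text{if }\tau_\ell\in A.
\end{cases}
$$

The point $x$ and the set $A$ depend only on the state and on $h$. Announcing that $x$ is a counterexample therefore says nothing about candidates for $\tau_\ell$ outside $A$. For each candidate in $A$, it costs one step of a binary search for $v_\ell$. Counterexamples that eliminate few targets are also the basis of Angluin's method of approximate fingerprints [3]. Here they remain available through $k$ successive levels.

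## 5 Mistake Bounds for Polynomial Threshold Functions

At each level, our teacher runs a binary search for every remaining index. Only the search for $\tau_\ell$ concerns the target, and the others are decoys. An index is exposed as a decoy only after all $B$ steps of its search.

**Algorithm 1: The teacher**

Draw a uniform permutation $\tau$. Independently, draw independent uniform numbers $v_{\ell,i}\in\{0,\dots,N-1\}$ for $\ell,i\in[k]$. The target is $f_{\tau,v}$ with $v_\ell=v_{\ell,\tau_\ell}$.

For $\ell=1,\dots,k$, set $I_i=\{0,\dots,N-1\}$ for all $i\in S$, and repeat the following *trial*.

1. Call $i$ *open* if $|I_i|>1$. Let $\theta_i$ be the midpoint of $I_i$ if $i$ is open, and $\frac12$ otherwise.
2. Apply Theorem 5 to the state and the current hypothesis $h$, choosing $x$ and $A$ by a fixed rule.
3. For each open $i\in A$, *compare* $v_{\ell,i}$ with $\theta_i$, and replace $I_i$ by the half containing $v_{\ell,i}$.
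4. The trial *succeeds* if $\operatorname{sign}(v_{\ell,i}-\theta_i)=-h(x)$ in every comparison just made, which includes the case of no comparisons. On success, return $x$ and receive the next hypothesis. On failure, send nothing.
5. For the indices $i$ whose intervals have just become singletons, *test* in increasing order whether $i=\tau_\ell$. At the first positive test, end the level.

After level $k$, answer truthfully by any fixed rule.

**Proposition 6.** *Every point returned by Algorithm 1 is a counterexample. Moreover,*
$$
\mathrm{MB}(d,r,s)\ge\frac{Bk^2}{2s},\qquad \mathrm{MB}^{\rm rand}(d,r,s)\ge 2^{-s}\,\frac{Bk^2}{4s}.
$$

### 5.1 Bound on the Number of Mistakes

Choosing the parameters gives our main theorem. We have not optimized the constants.

**Theorem 7.** *Let $1\le r\le s$ and $D=d/(1620\,rs^2)$. If $D\ge16s$, then*
$$
\mathrm{MB}(d,r,s)\ge \frac{r}{64}\,D^{2r}\log_2D,
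\qquad
\mathrm{MB}^{\rm rand}(d,r,s)\ge \frac{r}{2^{s+7}}\,D^{2r}\log_2D .
$$

**Corollary 8.** *The following hold as $d\to\infty$.*

*(a) For fixed $1\le r\le s$, both $\mathrm{MB}(d,r,s)$ and $\mathrm{MB}^{\rm rand}(d,r,s)$ are $\Theta(d^{2r}\log d)$.*

*(b) If $r\le s\le d^{o(1)}$, then $\mathrm{MB}(d,r,s)=m^{2-o(1)}$, where $m=\sum_{j\le r}\binom dj$.*

*(c) For fixed $r\ge2$, a deterministic learner with $O(d^{r+1})$ mistakes must use hypotheses of degree greater than $d^{(r-1)/(4r)}$.*

The closest earlier statement that we know is Podolskii's theorem [17] that some degree-$r$ PTFs need very large integer weights even when represented in higher degree. Large weights obstruct margin-based analyses, but they do not by themselves force mistakes on other learners. Theorem 7 applies to every update rule.

Our family has at most $k!\,N^k$ members. For fixed $r$ and $s$, halving learns it with $O(d^r\log d)$ mistakes. On this family, the restriction to low-degree hypotheses thus costs a factor $\Omega(d^r)$.

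### 5.2 Application to Existing Algorithms

Theorem 7 covers every kernel method with the kernel $(1+\langle x,x'\rangle)^s$, as well as Winnow over monomials of degree at most $s$, as used in [12]. It also covers networks with one hidden layer of any width, provided each hidden unit reads at most $s$ inputs or has a polynomial activation of degree at most $s$. For fixed $r$ and $s$, none of these can improve on the cutting-plane bound by more than a constant factor.

Another common approach is to fix a dictionary of features of unrestricted degree. A random restriction reduces the following case to Theorem 7.

**Corollary 9.** *Fix $r$. Let $\mathcal D$ be a set of $R\ge d$ functions on $\{0,1\}^d$, each a conjunction of literals or a parity, with $\log R\le d^{1/4}$. Every deterministic learner whose hypotheses are signs of linear combinations of $\mathcal D$ makes*
$$\Omega\big(d^{2r}\log d\,/\,(\log R)^{4r}\big)$$
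*mistakes in the worst case over targets in $\mathrm{PTF}_r$.*

## 6 Conclusion

We determined, up to constant factors, the mistake bound for learning PTFs of any fixed degree with PTF hypotheses of any equal or larger fixed degree. The cutting-plane method is optimal throughout this range. For targets of degree at least two, every such learner is polynomially worse than halving.

Three questions remain. First, what is the exact trade-off when $s$ is a power of $d$? We do not expect our dependence on $s$ to be tight. Second, does a similar bound hold for every feature map of polynomial dimension? Third, how much do membership queries help a proper learner?

## Appendix

### A.1 Proof of Proposition 1

Only the last bound needs proof. Let $\phi(x)\in\{0,1\}^m$ list the multilinear monomials of degree at most $r$, including the constant. For a target $f$, consider the polyhedron
$$\{z\in\mathbb R^m: f(x)\langle z,\phi(x)\rangle\ge1\text{ for all }x\}.$$
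It is nonempty, and it contains no line because the monomials are linearly independent. It therefore has a vertex $z^*$, and Cramer's rule gives $\|z^*\|_\infty\le m!$. Every $z$ with $\|z-z^*\|_\infty\le1/(2m)$ satisfies $f(x)\langle z,\phi(x)\rangle>0$ for all $x$.

The learner keeps a convex body, initially $[-2\,m!,\,2\,m!]^m$, and proposes the polynomial given by its centroid. On a counterexample $x$, it intersects the body with $\{z:f(x)\langle z,\phi(x)\rangle\ge0\}$. The centroid lies in the opposite closed halfspace.

Grünbaum's theorem [8] states that a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Each mistake thus multiplies the volume by at most $1-1/e$. The small box around $z^*$ is never cut, so there are $O(m\log(4m\cdot m!))=O(m^2\log m)$ mistakes. ∎

### A.2 Proof of Lemma 2

The plane $\mathbb F_q^2$ has $q^2$ points and $q^2$ non-vertical lines. Below, "line" means non-vertical line. Each line has $q$ points, and two distinct lines share at most one point.

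Identify the $q^{2r}$ registers with pairs $(\rho,\lambda)$, where $\rho\in[q^2]^{r-1}$ and $\lambda$ is a line. For a point $\pi$, define
$$u(\rho,\pi)=\sum_{\lambda\ni\pi}u(\rho,\lambda).$$

A block consists of vectors $y^1,\dots,y^{r-1}\in\{0,1\}^{q^2}$ and bits $z^+_{t,g},z^-_{t,g}$, where $0\le t<J$ and $g$ is a point or a line. This makes $d_0$ variables. Set
$$
F_u=\sum_\rho\Big(\prod_{j=1}^{r-1}y^j_{\rho_j}\Big)\sum_{t=0}^{J-1}q^t\sum_g u(\rho,g)\,(z^+_{t,g}-z^-_{t,g}).
$$
For $r=1$, there is a single $\rho$ and the product is empty. The polynomial has degree at most $r$ and vanishes at $0$.

Consider a letter $[(\rho,\lambda),c]$ with $c\ge0$. Write $c=\sum_{t<J}c_tq^t$ with $0\le c_t<q$, and choose a set $E_t$ of $c_t$ points on $\lambda$. The code of the letter sets exactly the following bits to one:

- $y^j_{\rho_j}$ for $1\le j<r$;
- $z^+_{t,\pi}$ for $\pi\in E_t$;
- $z^-_{t,\lambda'}$ for each line $\lambda'\ne\lambda$ that meets $E_t$.

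Each such $\lambda'$ meets $E_t$ exactly once. Hence
$$
\sum_{\pi\in E_t}u(\rho,\pi)-\sum_{\lambda'\ne\lambda,\ \lambda'\cap E_t\ne\emptyset}u(\rho,\lambda')=c_t\,u(\rho,\lambda),
$$
and $F_u$ takes the value $c\,u(\rho,\lambda)$. For $c<0$, encode $|c|$ and exchange $z^+$ with $z^-$. The code does not depend on $u$. ∎

### A.3 Proof of Lemma 3

On arrangements, a monomial of $P$ depends on the symbols in some $t\le s$ blocks. It is therefore a linear combination of indicators of events that prescribe those $t$ symbols.

Suppose such an event prescribes the symbol $\alpha$ exactly $t_\alpha$ times, and let $w_\alpha$ be the multiplicity of $\alpha$ in the padded word. The event has probability
$$
\frac{\prod_\alpha w_\alpha(w_\alpha-1)\cdots(w_\alpha-t_\alpha+1)}{T(T-1)\cdots(T-t+1)}.
$$
The multiplicity of the blank is $T-\sum_{\alpha\in\Sigma}w_\alpha$. So this probability is a polynomial of degree at most $t$ in $w\in\mathbb R^\Sigma$. The lemma follows by linearity. ∎

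### A.4 Proof of Lemma 4

*Step 1: each added letter is a short combination of elementary words.* Fix $c$ with $|c|\le L-3$, and put $\nu(e)=[e,c]+[e,-c]$.

- For $1\le j\le k$, the vector $[p_j,c]-[p_{j-1},c]-[a_j,c]$ is a null word minus $\nu(p_{j-1})$ and $\nu(a_j)$.
- For $1\le j<\ell$, the vector $[p_{k+j},c]-[p_{k+j-1},c]+[a_{\tau_j},c]$ is a null word minus $\nu(p_{k+j-1})$.

These vectors sum to
$$[p_{k+\ell-1},c]-[p_0,c]-\sum_{i\in S}[a_i,c].$$
Now $[p_0,c]$ is a null word, and $[a_i,c]$ is a difference of two probes for $i\in S$. So $[p_{k+\ell-1},c]$ is a signed sum of at most
$$3k+2(\ell-1)+1+2|S|=5k+1\le6k$$
elementary words. It follows that $w=\sum_\gamma n_\gamma\gamma$, where $\gamma$ ranges over the elementary words, the $n_\gamma$ are integers, and
$$\|n\|_1\le s+6ks(s+1)\le13ks^2.$$

*Step 2: extrapolation.* The polynomial $Q(y)=\Phi(\sum_\gamma y_\gamma\gamma)$ has degree at most $s$. Newton's formula, with forward differences $\Delta^\alpha$, gives
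$$
Q(n)=\sum_{|\alpha|\le s}\Delta^\alpha Q(0)\prod_\gamma\binom{n_\gamma}{\alpha_\gamma}.
$$
The number $\Delta^\alpha Q(0)$ is a signed sum of $2^{|\alpha|}$ values of $\Phi$ at base words. Also, $\left|\binom zj\right|\le|z|^j$ for every integer $z$, of either sign, and every $j\ge0$. Therefore
$$
|\Phi(w)|\le H(\Phi)\sum_{t=0}^s(2\|n\|_1)^t\le H(\Phi)\,(1+2\|n\|_1)^s\le G\,H(\Phi).
$$
∎

### A.5 Proof of Theorem 5

Write $h=\operatorname{sign}(P)$ with $\deg P\le s$. After subtracting a small positive constant, we may assume that $P$ has no zero on the cube. Let $\Phi$ be given by Lemma 3, and put $p=p_{k+\ell-1}$.

Differences of order $s+1$ annihilate $\Phi$. That is, for all $y,z_0,\dots,z_s\in\mathbb R^\Sigma$,
$$
\sum_{V\subseteq\{0,\dots,s\}}(-1)^{|V|}\,\Phi\Big(y+\sum_{j\in V}z_j\Big)=0. \tag{4}
$$

For $\sigma\in\{-1,0,1\}$, define the random word
$$Z_\sigma=\sum_{j=0}^s[p,c_j],$$
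where $c_1,\dots,c_s$ are independent and uniform on $[M]$, and $c_0=\sigma-\sum_{j\ge1}c_j$. Every $|c_j|$ is at most $sM+1=L-3$, and $Z_\sigma$ has value $\sigma u(p)$. Let
$$\Psi(y)=\mathbb E\,\Phi(y+Z_0).$$
This is also a polynomial of degree at most $s$.

*Step 1: averaging does not shrink $\Phi$ much.* Apply (4) with $y$ a base word and $z_0,\dots,z_s$ independent copies of $Z_0$, and take expectations. The term for $V=\emptyset$ is $\Phi(y)$.

In every other term, average first over one of the copies that it contains. This leaves a value of $\Psi$ at $y$ plus at most $s$ copies of $Z_0$. By Lemma 4, its absolute value is at most $G\,H(\Psi)$. Hence
$$
H(\Phi)\le2^{s+1}G\,H(\Psi). \tag{5}
$$

*Step 2: the hypothesis hardly notices $\sigma$.* Fix a base word $y$ and $\sigma\in\{-1,1\}$. For every proper subset $V$ of $\{0,\dots,s\}$, the laws of $(c_j)_{j\in V}$ in $Z_\sigma$ and in $Z_0$ are within total variation distance $1/M$. Indeed, if $0\notin V$, the laws are equal. Otherwise, choose $i\ge1$ outside $V$. Passing from $Z_0$ to $Z_\sigma$ has the same effect on $(c_j)_{j\in V}$ as replacing $c_i$ by $c_i-\sigma$, which moves the law of $c_i$ by $1/M$.

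By (4) with $z_j=[p,c_j]$, the number $\Phi(y+\sum_{j=0}^s[p,c_j])$ is a signed sum of the terms $\Phi(y+\sum_{j\in V}[p,c_j])$ over proper subsets $V$. By Lemma 4, each term is at most $G\,H(\Phi)$ in absolute value. Using (5) and then (1), we get
$$
\big|\mathbb E\,\Phi(y+Z_\sigma)-\Psi(y)\big|
\le2^{s+1}\cdot\frac{2G\,H(\Phi)}{M}
\le\frac{2^{2s+3}G^2}{M}H(\Psi)=H(\Psi). \tag{6}
$$

*Step 3: choice of the example.* Choose a base word $y$ and $\sigma\in\{-1,1\}$ with $\sigma\Psi(y)=-H(\Psi)$. By (6),
$$\sigma\,\mathbb E\,\Phi(y+Z_\sigma)\le0.$$
So some realization $w$ of $y+Z_\sigma$ has $\sigma\Phi(w)\le0$. It has at most $3s+(s+1)=T$ letters. By Lemma 3, some arrangement $x$ of $w$ has $\sigma P(x)\le0$. Since $P(x)\ne0$, we conclude that $\sigma=-h(x)$.

Fix a decomposition of $y$ into at most $s$ elementary words, and let $A$ be the set of indices probed in it. Then $|A|\le s$. So far we have used only $h$ and the state.

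*Step 4: the true label.* Fix a compatible target and measure values in units of $K^{k-\ell}$. For $j\ge\ell$, a probe of $\tau_j$ has value
$$K^{\ell-j}\big(2L(v_j-\theta_{\tau_j})+c\big),\qquad |c|\le L-3,$$
with $c=0$ for the two-letter probe. Since $\frac12\le|v_j-\theta_{\tau_j}|\le N-1$, the expression in parentheses has the sign of $v_j-\theta_{\tau_j}$. Its absolute value lies between $3$ and $\Lambda$.

The value of $w$ is thus the sum of the following contributions.

- Null words contribute $0$.
- By (3), $Z_\sigma$ contributes $\sigma$ times a number in $[1,2)$.
- Probes of indices other than $\tau_\ell$ together contribute at most $s\Lambda/K=\frac12$ in absolute value.
- Each probe of $\tau_\ell$ contributes at least $3$ in absolute value, with the sign of $v_\ell-\theta_{\tau_\ell}$.

If $\tau_\ell\notin A$, the total has sign $\sigma=-h(x)$. If $\tau_\ell\in A$, it has the sign of $v_\ell-\theta_{\tau_\ell}$, because $3>2+\frac12$. ∎

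### A.6 Proof of Proposition 6

*Validity.* At the start of every trial at level $\ell$, the index $\tau_\ell$ is open, since otherwise the level would have ended. Suppose the trial succeeds. If $\tau_\ell\notin A$, then $x$ is a counterexample by Theorem 5. If $\tau_\ell\in A$, success implies $\operatorname{sign}(v_\ell-\theta_{\tau_\ell})=-h(x)$, and the same theorem applies.

*Counting trials.* Fix a deterministic learner, and call the teacher's initial draw the *secret*. Until level $k$ ends, the whole interaction is determined by the outcomes of the comparisons and tests made so far. Given these outcomes, the numbers $v_{\ell,i}$ of the current level are independent and uniform on their intervals. Independently of them, $\tau_\ell$ is uniform on the indices of $S$ not yet tested at this level.

Only finitely many trials make a comparison, and all other trials succeed. So if the teacher fails to finish level $k$ for some secret, the learner makes infinitely many mistakes. That secret has positive probability, and both the worst-case and the expected number of mistakes are then infinite. We may therefore assume that the teacher always finishes.

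Let $n_\ell$ be the number of tests at level $\ell$. Each tested index has undergone $B$ comparisons at this level, and a trial makes at most $s$ comparisons. The total number of trials is therefore at least
$$\frac Bs\sum_{\ell=1}^k n_\ell. \tag{7}$$

*Deterministic learners.* Consider the run in which every comparison gives the sign $-h(x)$, and every test is negative unless it concerns the last untested index of its level. Each of these finitely many outcomes has positive conditional probability, so some secret produces this run. In it, every trial succeeds and $n_\ell=k-\ell+1$. By (7), there are at least $Bk^2/(2s)$ mistakes.

*Randomized learners.* Fix the learner's coins and draw the secret at random. By the conditional distribution described above, $n_\ell$ is uniform on $[k-\ell+1]$. Thus $\mathbb E\sum_\ell n_\ell\ge k^2/4$.

Given the past, each trial succeeds with probability at least $2^{-s}$. Summing over trials and using (7), the expected number of mistakes is at least $2^{-s}Bk^2/(4s)$. This remains true after averaging over the coins. Hence some fixed secret gives at least this expectation over the coins alone. ∎

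### A.7 Proof of Theorem 7

Let $q$ be the largest power of two with $q^2\le4D$. Then $q^2>D\ge16s$, so $q\ge8$ and $s\le q^2$. Set
$$k=q^{2r}/4,\qquad B=rs\log_2q,\qquad J=20rs.$$

We first check the hypothesis of Lemma 2. Since $27ks^2\le q^{2r+5}\le q^{7r}$, we have $G\le q^{7rs}$. Since $2^{2s+3}\le q^{2s}$, we have $M\le q^{16rs}$. Finally, $N=q^{rs}$, so
$$\Lambda=2(sM+4)N\le4sMN<q^{17rs+3}\le q^J.$$

The number of variables used is
$$Td_0\le5s\cdot81rs\,q^2\le1620\,rs^2D=d.$$
Proposition 6 therefore applies, and
$$
\frac{Bk^2}{2s}=\frac r{32}\,q^{4r}\log_2q\ge\frac r{64}\,D^{2r}\log_2D.
$$
The randomized bound is smaller by a factor $2^{s+1}$. ∎

### A.8 Proof of Corollary 8

For (a), we have $D=\Theta(d)$ and $m=\Theta(d^r)$, so Theorem 7 matches Proposition 1.

For (b), we have $D=d^{1-o(1)}\ge16s$ and $m\le(d+1)^r$. Thus $D^{2r}\ge m^{2-o(1)}$, and Proposition 1 gives the upper bound.

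For (c), take $s=\lfloor d^{(r-1)/(4r)}\rfloor$. Then $D=\Theta(d^{(r+1)/(2r)})$, so $s\ge r$ and $D\ge16s$ for large $d$. Theorem 7 gives $\mathrm{MB}(d,r,s)=\Omega(d^{r+1}\log d)$. ∎

### A.9 Proof of Corollary 9

Let $s=\max\{r,\lceil\log_{4/3}(2R)\rceil\}$, and call a feature *wide* if it depends on more than $s$ variables. Independently declare each variable to be free, fixed to $0$, fixed to $1$, or averaged, each with probability $\frac14$.

A wide conjunction has no literal falsified by a fixed variable with probability at most $(3/4)^{s+1}$. A wide parity contains no averaged variable with at most the same probability. Moreover, $R(3/4)^{s+1}<\frac12$. For large $d$, Chebyshev's inequality shows that at least $d/8$ variables are free with probability at least $\frac12$. We can therefore fix a choice with $d'\ge d/8$ free variables in which every wide conjunction is falsified and every wide parity contains an averaged variable.

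For $P$ in the span of $\mathcal D$, define $\bar P$ by substituting the fixed values and taking the uniform mean over the averaged variables. Wide features become constants, so $\bar P$ has degree at most $s$ in the free variables.

If $\bar P(y)>0$, then $P>0$ at some completion of $y$. If $\bar P(y)\le0$, then $P\le0$ at some completion. So for a target that depends only on the free variables, every counterexample to $\operatorname{sign}(\bar P)$ extends to a counterexample to $\operatorname{sign}(P)$, and finding the extension requires no knowledge of the target. The given learner thus yields a degree-$s$ learner on $d'$ variables with no more mistakes.

Since $s=O(\log R)=O(d^{1/4})$, we have $d'/(1620rs^2)=\Omega(\sqrt d)$, which exceeds $16s$ for large $d$. Theorem 7 now gives the claimed bound. ∎
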